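\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bs}{\boldsymbol}

\title{Rounding Up: A Short Proof of the Lottery Ticket Hypothesis\\ in Spiking Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Strong Lottery Ticket Hypothesis (SLTH) says that pruning alone can turn a large random network into a copy of a smaller target. Yao et al.\ proved it for Spiking Neural Networks (SNNs). Because firing is discontinuous, they assumed that membrane potentials have bounded density near the threshold and estimated the probability that a spike flips. We show that their theorem needs neither the assumption nor the estimate. A neuron exactly at the threshold fires, and there are only finitely many input spike trains, so a small enough \emph{increase} of all weights changes no spike on any input. The correct weights therefore fill a box of positive volume, which a wide random network hits. This proves the theorem for all inputs at once. A second short argument recovers the explicit width bound, with the same constants, when potentials do have bounded density.
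\end{abstract}

\section{Introduction}

Spiking Neural Networks (SNNs) \cite{maass} communicate through binary events and remember the past in their membrane potentials. They are intended for hardware with little memory, which makes it important to know what pruning can achieve.

The Lottery Ticket Hypothesis (LTH) \cite{frankle} predicts that a large random network contains a sparse sub-network that trains well. Its strong form (SLTH) \cite{ramanujan} predicts a sub-network that needs no training. Malach et al.\ \cite{malach} proved SLTH for ReLU networks, and Yao et al.\ \cite{yao} proved it for SNNs.

Two features set SNNs apart. An arbitrarily small weight error can flip a spike, and errors persist from one timestep to the next. Yao et al.\ handle both by a probabilistic model of the membrane potential, developed in four statements. They then pass in six steps from a single weight to a whole network.

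We avoid the first difficulty by choosing the sign of the error. The firing function is continuous from the right and spikes are nonnegative, so it is safe to approximate every weight \emph{from above}. The second difficulty is then settled by one deterministic induction.

\medskip
\noindent\textbf{Informal version of Theorem~\ref{thm:main}.} Let $\hat G$ be a target SNN running for $T$ timesteps. With high probability, a sufficiently wide random SNN of twice the depth has a sub-network $\tilde G$ with
\[
\tilde G^t(\bs S)=\hat G^t(\bs S)\qquad\text{for every input spike train $\bs S$ and every } t\le T.
\]

Our contributions are the following.
\begin{itemize}
\item We replace the probabilistic model by a deterministic lemma about rounding weights up (Section~\ref{sec:round}).
\item We deduce the main theorem of \cite{yao}, as stated there, from this lemma and the fact that a neuron can copy a spike train. The proof uses no assumption on membrane potentials, and one mask serves all inputs (Theorem~\ref{thm:main}).
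\item We recover the explicit constants of the proof in \cite{yao} from the same two facts (Theorem~\ref{thm:width}). Like that proof, this prunes both random matrices of a layer. Section~\ref{sec:limit}, on which nothing else depends, shows that pruning only the outgoing matrix would not suffice.
\end{itemize}

\section{Related Work}

\textbf{Strong lottery tickets.} Malach et al.\ \cite{malach} insert a layer of random neurons, search it for a good copy of each target weight, and take a union bound. Our sampling arguments follow this idea. Pensia et al.\ \cite{pensia} share inserted neurons among outputs, as we do, and reach logarithmic overparameterization through random subset sums. Kumar and Natale \cite{kumar} extend that method to exact representation of quantized networks. Subset sums spend several weights on each target weight, which the sparsity requirement below does not allow. For ReLU networks, selecting whole random neurons is known to be much less efficient than pruning weights \cite{malach,ferre}, and Section~\ref{sec:limit} is in the same spirit.

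\medskip
\noindent\textbf{Lottery tickets in spiking neural networks.} Kim et al.\ \cite{kim} found winning tickets in SNNs experimentally. The closest work to ours is \cite{yao}, which contains the only earlier proof of the theorem that we know. We take from it the architecture, the neuron that copies its input, and the observation that input errors accumulate by a factor of at most $1/(1-\beta)$ and matter only near the threshold. We prove everything that we use from it.

\medskip
\noindent\textbf{Stability of threshold units.} It is classical that a threshold gate on a finite domain has a gap below its threshold \cite{muroga}. Cessac \cite{cessac} relates the stability of discrete-time spiking dynamics to the distance from the threshold. Olin-Ammentorp et al.\ \cite{olin} note that a leak-free neuron with one input changes its behavior only at certain critical weights. What we add to the proof of SLTH is one-sided approximation, which works even when the distance from the threshold is zero.

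\section{Rounding Up for Spiking Neurons}\label{sec:round}

\textbf{Leaky Integrate-and-Fire (LIF) neurons.} We use the model of \cite{yao}. A neuron with weights $w_j$ receives spikes $s_j^t\in\{0,1\}$ at timesteps $t=1,\dots,T$. Its input $x^t$, membrane potential $u^t$, output spike $s^t$ and state $h^t$ satisfy
\begin{equation}\label{eq:lif}
x^t=\sum_j w_js_j^t,\qquad u^t=h^{t-1}+x^t,\qquad
(s^t,h^t)=\begin{cases}(1,\;V_{reset})&\text{if }u^t\ge u_{th},\\ (0,\;\beta u^t)&\text{if }u^t<u_{th}.\end{cases}
\end{equation}
Here $0\le\beta<1$. We write $\sigma$ for a layer of such neurons, including their states. Throughout,
\begin{equation}\label{eq:conv}
0<u_{th}<1,\qquad V_{reset},\,h^0\in[0,u_{th}).
\end{equation}
These conventions are implicit in \cite{yao}. Its Step~1 requires that a weight drawn from $\mathrm U[-1,1]$ can exceed $u_{th}$, and that a neuron with any single weight $v\ge u_{th}$ copies its input. They include the usual choice $V_{reset}=h^0=0$.

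\medskip
\noindent\textbf{One-sided perturbation.} Raising the weights slightly raises the potentials slightly. This cannot change the decision of a neuron at or above the threshold, so only potentials just below it are dangerous.

\begin{definition}\label{def:round}
\textbf{Rounding and Safe Inputs.} Let $F$ be a feed-forward SNN of any depth, with $N$ inputs and $N$ neurons per layer, and let $\eta>0$. An \emph{$\eta$-rounding} of $F$ is obtained by replacing each weight $w$, including zero weights, by any number in $[w,w+\eta]$. An input $\bs S\in\{0,1\}^{N\times T}$ is \emph{$\eta$-safe} for $F$ if no membrane potential of $F$ on $\bs S$ lies in
\[
[u_{th}-r,\;u_{th}),\qquad\text{where } r=\frac{N\eta}{1-\beta}.
\]
\end{definition}

\begin{lemma}\label{lem:round}
\textbf{Rounding Up.} On an $\eta$-safe input, every $\eta$-rounding of $F$ emits the same spikes as $F$. For all sufficiently small $\eta>0$, every input is $\eta$-safe for $F$.
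\end{lemma}

The proof is in Appendix~\ref{app:round}. Safety refers only to the run of $F$. We therefore never have to condition on two networks having agreed at earlier layers or timesteps.

\section{Proving the Lottery Ticket Hypothesis by Rounding Up}\label{sec:lth}

The \emph{target network} $\hat G$ has $L$ layers $\bs s\mapsto\sigma(\hat{\bs W}^l\bs s)$, with fixed matrices
\[
\hat{\bs W}^l\in\Big[-\tfrac1{\sqrt N},\tfrac1{\sqrt N}\Big]^{N\times N}.
\]
The \emph{large network} places $k$ \emph{virtual neurons} before each of these layers. Its matrices $\bs V^l\in\mathbb R^{k\times N}$ and $\tilde{\bs W}^l\in\mathbb R^{N\times k}$ have independent $\mathrm U[-1,1]$ entries. Binary masks $\bs A^l$ and $\bs B^l$ define the \emph{pruned network} $\tilde G$, whose $l$-th layer is
\begin{equation}\label{eq:pruned}
\bs s\mapsto\sigma\big((\tilde{\bs W}^l\odot\bs B^l)\,\sigma((\bs V^l\odot\bs A^l)\bs s)\big).
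\end{equation}
The virtual neurons have a common initial state, and every other neuron starts in the state of its target counterpart. We write $\tilde G(\bs S)=\hat G(\bs S)$ when the outputs agree at all $T$ timesteps.

A mask is \emph{sparse} if it has at most $N^2$ ones in total and at most $N$ in each row. For $0<\delta\le1$, $C\ge0$ and $\epsilon>0$ with $NCLT\epsilon<\delta$, put
\begin{equation}\label{eq:K}
K(\epsilon)=N^2\left\lceil\frac{N}{C_{th}\epsilon}\log\frac{N^2L}{\delta-NCLT\epsilon}\right\rceil,
\qquad C_{th}=\frac{1-u_{th}}2 .
\end{equation}
These are the sparsity requirement and the width in \cite[Theorem 4.3]{yao}.

\medskip
\noindent\textbf{What is to be proved.} That theorem asserts that \emph{some} $\epsilon>0$ works with one mask per layer. Its formula applies the mask to $\tilde{\bs W}^l$, while its text assigns it to $\bs V^l$. Step~2 proves both versions. The proof in \cite{yao} also gives \emph{explicit} values of $\epsilon$. It controls only one incoming weight of each selected virtual neuron \cite[Lemmas C.2 and C.3]{yao}, so it tacitly prunes both matrices. Step~3 proves this version. All proofs are in Appendix~\ref{app:lth}.

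\medskip
\noindent\emph{Step 1: Copy a spike train.} The following observation comes from \cite{yao}.

\begin{lemma}\label{lem:relay}
\textbf{Relay Neuron.} If $v\ge u_{th}$ and a neuron receives $x^t=vz^t$ with $z^t\in\{0,1\}$, then it outputs $z^t$ at every timestep. In particular, a neuron with zero input never fires.
\end{lemma}

\noindent\emph{Step 2: Hit a box.} By Lemma~\ref{lem:relay}, inserting layers with weight matrix $u_{th}\bs I$ into $\hat G$ does not change its output. We apply Lemma~\ref{lem:round} to this \emph{doubled} network. It remains to find, in each layer, one group of $N$ virtual neurons whose weights fall in a fixed box of positive volume.

\begin{theorem}\label{thm:main}
\textbf{All Steps, All Inputs.} Fix a target network $\hat G$, a constant $C\ge0$ and $0<\delta\le1$. There is an $\epsilon>0$ with $NCLT\epsilon<\delta$ such that the following holds for every $k\ge K(\epsilon)$. With probability at least $1-\delta$ there are sparse masks $\bs B^l$ for which, with every $\bs V^l$ left unpruned,
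\[
\tilde G(\bs S)=\hat G(\bs S)\qquad\text{for all }\bs S\in\{0,1\}^{N\times T}.
\]
The same holds with sparse masks $\bs A^l$ and every $\tilde{\bs W}^l$ left unpruned.
\end{theorem}

This is the main theorem of \cite{yao}, without its density assumption and uniformly in the input. The $\epsilon$ obtained here depends on the target and can be extremely small.

\medskip
\noindent\emph{Step 3: Make $\epsilon$ explicit.} If both matrices may be pruned, a virtual neuron can keep just its largest incoming weight. With probability at least $C_{th}$ it is then a relay, and we can round up the target weights one at a time.

\begin{theorem}\label{thm:width}
\textbf{Explicit Width.} Fix a target network $\hat G$ and $0<\delta\le1$. Put $\eta_0=1-1/\sqrt N$ if $N\ge2$, and $\eta_0=1-u_{th}$ if $N=1$.
\begin{enumerate}
\item[(a)] Let $0<\eta\le\eta_0$ and $k\ge\frac{2N}{C_{th}\eta}\log\frac{N^2L}{\delta}$. With probability at least $1-\delta$ there are sparse masks $\bs A^l,\bs B^l$ such that $\tilde G(\bs S)=\hat G(\bs S)$ for every $\bs S$ that is $\eta$-safe for $\hat G$.
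\item[(b)] Let $\bs S$ be random, and suppose that each membrane potential $\hat u$ of $\hat G$ satisfies
\begin{equation}\label{eq:density}
P[\,u_{th}-r\le\hat u<u_{th}\,]\le p_{sup}\,r\qquad\text{for }0<r\le r_0 .
\end{equation}
Put $C=2p_{sup}/(1-\beta)$, and take any $\epsilon>0$ with
\begin{equation}\label{eq:eps}
NCLT\epsilon<\delta,\qquad 2\epsilon\le N(1-\beta)r_0,\qquad 2\epsilon\le N^2\eta_0 .
\end{equation}
If $k\ge K(\epsilon)$, then sparse masks $\bs A^l,\bs B^l$ can be chosen from the weights alone so that $\tilde G(\bs S)=\hat G(\bs S)$ with probability at least $1-\delta$ over the weights and the input.
\end{enumerate}
\end{theorem}

The assumption of \cite{yao}, a density bounded by $p_{sup}$ within distance $r_0$ of $u_{th}$, implies \eqref{eq:density}, and $C$ is the constant used there. For $N\ge2$, the last two conditions in \eqref{eq:eps} follow from $\epsilon/(1-\beta)\le r_0$ and $1/\sqrt N+\epsilon/N\le1$. The proof in \cite{yao} uses these tacitly, to stay where the density is bounded and to keep its sampling intervals inside $[-1,1]$. Part (b) remains true if the probability in \eqref{eq:density} is also over random target weights and initial states, independent of the large network's weights.

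\section{Limits of Pruning a Single Matrix}\label{sec:limit}

\textbf{Discussion.} One might hope to combine the unpruned $\bs V^l$ of Theorem~\ref{thm:main} with the explicit $\epsilon$ of Theorem~\ref{thm:width}. This is impossible, because negative weights left in $\bs V^l$ let an input silence all the virtual neurons that feed a given output.

\begin{proposition}\label{prop:limit}
\textbf{Exponential Width.} Let $N\ge2$, $L=1$, all $\hat w_{ij}=1/\sqrt N$, $u_{th}=1/(2\sqrt N)$ and $V_{reset}=h^0=0$. There are $T=O(N^{13})$ and an input distribution such that, with $\beta=2^{-1/T}$, every target potential equals $2u_{th}$ and the following holds. If $\bs V$ is unpruned, a sparse $\bs B$ is chosen from the weights, and $\bs S$ is drawn independently, then
\[
P[\tilde G(\bs S)=\hat G(\bs S)]\le\tfrac14+ke^{-N/32}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:limit}. This target satisfies the density assumption with $p_{sup}=1$ and $r_0=u_{th}/2$, and then $C\le4T$. For $\delta=1/2$, the value $\epsilon=1/(4NCT)$ satisfies \eqref{eq:eps} and makes $K(\epsilon)$ polynomial in $N$. Yet success probability $1/2$ requires $k\ge e^{N/32}/4$.

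\section{Conclusions}

Over a finite number of timesteps, the function computed by an SNN is unchanged by a sufficiently small increase of its weights. SLTH for SNNs follows because independent samples eventually hit any box of positive volume. The distribution of the membrane potential plays no part in the existence of winning tickets. It serves only to estimate the required width, through a single union bound over the target network.

\appendix

\section{Notations}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$N,\ L,\ T$ & Target width, target depth, number of timesteps\\
$k$ & Number of virtual neurons per layer\\
$x^t,\ u^t,\ h^t$ & Input, membrane potential and state of a neuron\\
$u_{th},\ V_{reset},\ \beta$ & Threshold, reset value, decay factor\\
$\hat G,\ \tilde G$ & Target and pruned networks\\
$\bs V^l,\ \tilde{\bs W}^l$ & Random weights into and out of the virtual neurons\\
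$\bs A^l,\ \bs B^l$ & Masks of $\bs V^l$ and $\tilde{\bs W}^l$\\
$\eta$ & Largest allowed increase of a weight\\
$\log$ & Natural logarithm\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of the Rounding Lemma}\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Primes denote quantities in the rounded network. By induction on the layer, it suffices to compare two corresponding neurons that receive the same spikes. For them,
\[
0\le x'^{\,t}-x^t\le N\eta=(1-\beta)r\qquad\text{for all }t.
\]
Suppose that $0\le h'^{\,t-1}-h^{t-1}\le\beta r$, as is the case for $t=1$. Then $u^t\le u'^{\,t}\le u^t+r$. If $u^t\ge u_{th}$, both neurons fire and $h'^{\,t}=h^t$. Otherwise safety gives $u^t<u_{th}-r$, so neither fires and $h'^{\,t}-h^t=\beta(u'^{\,t}-u^t)\in[0,\beta r]$. Induction on $t$ proves the first claim.

There are finitely many inputs, neurons and timesteps, so the potentials of $F$ take finitely many values. For small enough $r$, none of them lies in $[u_{th}-r,u_{th})$.
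\end{proof}

\section{Proofs of the Lottery Ticket Theorems}\label{app:lth}

\begin{proof}[Proof of Lemma~\ref{lem:relay}]
Suppose that $h^{t-1}\in[0,u_{th})$, as is the case for $t=1$. If $z^t=1$, then $u^t\ge v\ge u_{th}$, so the neuron fires and $h^t=V_{reset}$. If $z^t=0$, then $u^t=h^{t-1}<u_{th}$, so it is silent and $h^t=\beta h^{t-1}$. In both cases $h^t\in[0,u_{th})$.
\end{proof}

In the next two proofs we may assume that every target weight is at most $1-\eta_0$, with $\eta_0>0$ as in Theorem~\ref{thm:width}. For $N\ge2$ this is given. For $N=1$, lower any weight above $u_{th}$ to $u_{th}$. By the proof just given, this changes no spike and no potential below the threshold.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F$ be the network of depth $2L$ with weight matrices
\[
u_{th}\bs I,\ \hat{\bs W}^1,\ \dots,\ u_{th}\bs I,\ \hat{\bs W}^L .
\]
It has the same output as $\hat G$ by Lemma~\ref{lem:relay}. By Lemma~\ref{lem:round} there is an $\eta$ with $0<\eta\le\min\{\eta_0,1-u_{th}\}$ such that every $\eta$-rounding of $F$ agrees with $\hat G$ on all inputs.

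In each layer form $\lfloor k/N\rfloor$ disjoint groups of $N$ virtual neurons. Call a group \emph{good} if its incoming and outgoing $N\times N$ matrices exceed $u_{th}\bs I$ and $\hat{\bs W}^l$, entry by entry, by amounts in $[0,\eta]$. The groups are good independently, each with probability $p=(\eta/2)^{2N^2}>0$. Hence every layer has a good group, except with probability at most
\begin{equation}\label{eq:fail}
L(1-p)^{\lfloor k/N\rfloor}.
\end{equation}

Choose one good group per layer. Keep only its $N$ columns of $\tilde{\bs W}^l$, which disconnects the other virtual neurons. Alternatively, keep only its $N$ rows of $\bs V^l$, which silences them. Either mask is sparse, and in either case $\tilde G$ computes an $\eta$-rounding of $F$.

The case $\delta=1$ is trivial. For $\delta<1$ we have $K(\epsilon)\to\infty$ as $\epsilon\to0$. So for small enough $\epsilon$, the bound \eqref{eq:fail} is at most $\delta$ for all $k\ge K(\epsilon)$.
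\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
(a) Say that virtual neuron $a$ of layer $l$ \emph{fits} the pair $(i,j)$ if
\[
v^l_{aj}\text{ is the unique maximum of its row},\qquad v^l_{aj}\ge u_{th},\qquad \tilde w^l_{ia}\in[\hat w^l_{ij},\hat w^l_{ij}+\eta].
\]
The maximum of a row is at least $u_{th}$ with probability at least $C_{th}$. Given this, it is almost surely unique and, by symmetry, equally likely to be in each column. So the $k$ virtual neurons fit $(i,j)$ independently, each with probability at least $C_{th}\eta/(2N)$. The probability that some triple $(l,i,j)$ has no fitting neuron is therefore at most
\[
N^2L\exp\!\Big(-\frac{kC_{th}\eta}{2N}\Big)\le\delta .
\]

Otherwise, for each triple take the first fitting neuron $a=a(l,i,j)$ and keep the two weights $v^l_{aj}$ and $\tilde w^l_{ia}$. Prune all other weights. Both masks are sparse. A chosen neuron keeps only its row maximum, even if it is chosen several times, so it copies input $j$ by Lemma~\ref{lem:relay}. In particular, different $j$ use different neurons. Thus, when layer $l$ receives spikes $s^t_j$, its $i$-th output neuron receives
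\[
\sum_{j=1}^N\tilde w^l_{i,a(l,i,j)}\,s_j^t .
\]
So $\tilde G$ computes an $\eta$-rounding of $\hat G$, and Lemma~\ref{lem:round} applies.

(b) Put $\eta=2\epsilon/N^2$ and $\delta'=\delta-NCLT\epsilon$. By \eqref{eq:eps} we have $\delta'>0$, $\eta\le\eta_0$ and $r=N\eta/(1-\beta)\le r_0$. Moreover,
\[
k\ge K(\epsilon)\ge\frac{N^3}{C_{th}\epsilon}\log\frac{N^2L}{\delta'}=\frac{2N}{C_{th}\eta}\log\frac{N^2L}{\delta'} .
\]
So the masks of part (a) exist except with probability at most $\delta'$; if they do not, use zero masks. The target has $NLT$ potentials. By \eqref{eq:density}, the input is unsafe with probability at most
\[
NLT\,p_{sup}\,r=CLT\epsilon\le NCLT\epsilon .
\]
The two failure probabilities sum to at most $\delta$. If the target weights and initial states are also random, apply part (a) conditionally on them. The bound on unsafe inputs is unchanged.
\end{proof}

\section{Proof of the Width Lower Bound}\label{app:limit}

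\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Let $d=\lceil8\log(4N)\rceil$ and $T=5+5^2+\dots+5^d=O(N^{13})$. Draw $j_1,\dots,j_d$ independently and uniformly from $\{1,\dots,N\}$. The input runs through phases $m=d,d-1,\dots,1$. Phase $m$ lasts $5^m$ timesteps, at each of which only input $j_m$ spikes. Every target neuron then has potential $2u_{th}$ and fires at every timestep.

Hoeffding's inequality \cite{hoeffding} states that a binomial variable $X$ with $N$ trials satisfies $P[X\le\mathbb EX-\lambda N]\le e^{-2\lambda^2N}$ for $\lambda>0$. Each entry of $\bs V$ is at most $-1/2$ with probability $1/4$. So, except with probability at most $ke^{-N/32}$, every row has at least $N/8$ such entries. Fix such weights and a sparse $\bs B$. The first output neuron is connected to at most $N$ virtual neurons. Except with probability at most $N(7/8)^d\le1/4$ over the input, each such neuron $a$ has a phase $m$ with $v_{aj_m}\le-1/2$.

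By \eqref{eq:lif}, every state is always less than $u_{th}$. Hence neuron $a$ is silent during phase $m$, when its input is negative. All decay factors $\beta^n$ with $0\le n\le T$ lie in $[1/2,1]$. So at any later timestep, provided the neuron has not fired in between, its potential is less than
\[
u_{th}-\tfrac14\,5^m+\sum_{1\le n<m}5^n<u_{th}.
\]
It therefore stays silent through timestep $T$. The first output neuron thus receives zero input at timestep $T$ and does not fire, whereas its target counterpart does.
\end{proof}

\end{document}
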